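# Distributed Optimization under Imperfect Information: No Worst-Case Speedup from Privately Learned Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ agents that minimize a sum of convex objectives depending on a common unknown parameter. As in the scheme of Kannan, Nedić and Shanbhag, each agent learns the parameter from its own $k$ samples and does not share its belief. We let every agent replace its objective by an arbitrary convex model built from its own information, after which the network minimizes the sum of the models exactly. Our lower bounds use strongly convex problems with a scalar decision and Gaussian observations, where pooling the samples would give an error of order $1/\sqrt{mk}$.

Suppose the agents have a common cost whose curvature jumps at a parameter-dependent point, and private linear terms of spread $O(\sqrt{m/k})$. We show that, for all large $m$ and $k$, every such scheme has worst-case error of order at least $1/\sqrt k$ with constant probability. The models need not satisfy any moment, smoothness or unbiasedness condition. Plain substitution of the beliefs is therefore optimal in order. If all objectives are public, the best worst-case error at confidence $1-1/m$ has order $1/\sqrt{k\log m}$. Finally, the recursion of Kannan, Nedić and Shanbhag, with stepsizes at most the inverse curvature, has worst-case error of order at least $1/\sqrt k$ under every private learning rule.

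## I. Introduction

Networked optimization problems often contain parameters, such as capacities or efficiencies, that must be estimated from observations. When $m$ agents observe the same parameter, the network holds $m$ times as much data as any one of them. Since the agents already cooperate to reach a common decision, one may hope that this cooperation also averages out their estimation errors. This paper examines whether it can.

Nedić, Ozdaglar and Parrilo [2] combined local averaging with projected gradient steps to handle agent-specific constraints. Centralized schemes that learn a parameter while optimizing were developed in [3], [4], and were later extended to conic programs [5] and saddle point problems [6]. Kannan, Nedić and Shanbhag [1] brought learning into the networked setting, proved almost sure convergence, and left rates open. A distinctive feature of their scheme is that decisions are averaged while beliefs are not. Yang and Lei [7] average both, and obtain a mean-squared error with leading term $O(1/(mk))$ for smooth strongly convex problems. This leaves open whether better local processing could replace the exchange of beliefs.

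The closest lower bounds concern one-shot averaging. Averaging local estimators gives a linear speedup under higher-order smoothness [8]. Shamir, Srebro and Zhang [9] gave an example in which averaging empirical minimizers, with or without a particular bias correction, gives no speedup. That result concerns specific estimators, while the one-round bounds in [10], [11] restrict message length. Nondifferentiable functionals cannot be estimated without bias [12], but bias reduction can still yield logarithmic gains [13], [14]. Bias alone therefore does not explain a bound that is uniform in $m$.

We study schemes in which every agent builds an arbitrary convex model from its own information, and the network then minimizes the sum. For scalar Gaussian instances we obtain three results.

(i) With private objectives, the worst-case error of every such scheme has order at least $1/\sqrt k$, however large $m$ is. Any jump in curvature whose location moves with the parameter causes this. Substitution attains the bound (Propositions 1 and 2).

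(ii) The same order is a lower bound for the recursion of [1] with stepsizes at most the inverse curvature, under any private learning rule (Proposition 3).

(iii) With public objectives, the optimal worst-case gain in sample size at confidence $1-1/m$ has order $\log m$ (Proposition 4).

The main proof rearranges the agents' data among several runs of the scheme so that the runs cannot all be accurate. This is a probabilistic form of the trading argument for weighted voting [15]. Related obstructions appear in information aggregation by elections [16] and in nonnegative unbiased estimation [17]. We hide a data-dependent perturbation in Gaussian noise, as in differential privacy [18]. Result (iii) also uses moment matching [13], [14] and a standard deconvolution kernel [19].

Section II describes the problem, and Section III gives the assumptions and the schemes. Section IV develops the basic relations, from which Section V derives the bounds. Section VI lists what remains open.

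## II. Problem Formulation and Motivation

The agents $i=1,\dots,m$ seek

$$
x^*\in\operatorname*{argmin}_{x\in X}F(x,\theta^*),\qquad F(x,\theta)=\frac1m\sum_{i=1}^m f_i(x,\theta),\qquad X=\bigcap_{i=1}^m X_i\subset\mathbb R^n .
\tag{1}
$$

The parameter $\theta^*$ minimizes a learning metric $h(\theta)=\mathbb E[g(\theta,\chi)]$ over $\Theta\subseteq\mathbb R^p$.

(i) **Local information.** Agent $i$ knows $f_i$ and $X_i$, but not the other objectives.

(ii) **Private learning.** Agent $i$ has $k$ samples of $\chi$, and its learning uses no message from another agent.

**A sequential approach.** The simplest method substitutes a local estimate into each $f_i$ and applies a distributed solver. An agent could instead use a posterior expected cost, a robust counterpart, a bootstrap average, a data-dependent weight or a linear bias correction. All of these preserve convexity, so the same solvers apply. Our lower bound covers all such choices at once.

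**Motivating application.** Suppose the agents choose the loading $x$ of a shared resource with unknown capacity $\lambda\theta^*$. Agent $i$ has a private price $b_i$, and

$$
f_i(x,\theta)=c(x,\theta)-b_ix .
\tag{2}
$$

A quadratic operating cost with a quadratic overload penalty gives

$$
c(x,\theta)=\frac\mu2x^2+\frac{\tau\mu}2(x-\lambda\theta)_+^2,\qquad \mu,\tau,\lambda>0 .
\tag{3}
$$

This cost is jointly convex and has a Lipschitz gradient, yet it will serve as a hard instance. We write $\bar b=\frac1m\sum_i b_i$ and define the spread of the prices by $\zeta(b)^2=\frac1m\sum_i(b_i-\bar b)^2$.

## III. Assumptions and Algorithms

The first two assumptions follow [1].

**Assumption 1 (Sets and objectives).** Each $X_i$ is convex and compact with diameter at most $D$, and $X\neq\emptyset$. Each $f_i(\cdot,\theta)$ is convex and continuously differentiable. For $x\in X_i$, the map $\theta\mapsto\nabla_xf_i(x,\theta)$ is $L$-Lipschitz.

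**Assumption 2 (Learning metric).** The set $\Theta$ is closed and convex. The function $h$ is $\kappa$-strongly convex with $R_\theta$-Lipschitz gradient. The errors in its sampled gradients have conditional mean zero and conditional second moment at most $\nu^2$.

The statistical accuracy of a single agent is measured by

$$
\sigma=\frac{\nu}{\kappa\sqrt k}.
$$

All lower bounds are proved in the following special case, in which the interior-point assumption of [1] also holds.

**Assumption 3 (Scalar Gaussian instances).** We have $n=p=1$, $\Theta=\mathbb R$ and $X_i=[-D/2,D/2]$. Each $f_i(\cdot,\theta)$ is $\mu$-strongly convex, with $\mu\ge L\sigma/D>0$. The learning loss is $g(\theta,\chi)=\frac\kappa2(\theta-\chi)^2$, and all samples are independent with law $N(\theta^*,\nu^2/\kappa^2)$.

**Local-model schemes.** In such a scheme, agent $i$ forms a continuous convex function $\hat f_i:X_i\to\mathbb R$. It does so by any measurable rule applied to $f_i$, $X_i$, its own samples and a random seed $\omega$. The network returns

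$$
\hat x\in\operatorname*{argmin}_{x\in X}\sum_{i=1}^m\hat f_i(x).
\tag{4}
$$

The rules may differ between agents. They may depend on $m$, $k$, the constants above and, in model (2), the common cost $c$. The seed may be shared. It is independent of the samples, and its law does not depend on the instance.

We place no limit on the computation or communication used to solve (4). A guarantee must hold for whichever minimizer the solver returns, so in the lower bounds we take the smallest one. The choices $\hat f_i(x)=\|x-\hat x_i\|^2$ and $\hat f_i(x)=\|x-\hat x_i\|$ show that averages and medians of arbitrary local estimators $\hat x_i$ are included.

**The recursion of [1].** With exact $x$-gradients and deterministic row-stochastic weights, this recursion is

$$
v_i^t=\sum_{j=1}^m a_i^{j,t}x_j^t,\qquad
x_i^{t+1}=\Pi_{X_i}\big(v_i^t-\alpha_t\nabla_xf_i(v_i^t,\theta_i^t)\big),
\tag{5}
$$

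$$
\theta_i^{t+1}=\Pi_\Theta\big(\theta_i^t-\gamma_t\nabla_\theta g(\theta_i^t,\chi_i^t)\big).
\tag{6}
$$

Its working objectives change over time, so it is not of the form (4), and we treat it separately.

Under Assumption 3, the sample mean $Y_i$ of agent $i$ has law $N(\theta^*,\sigma^2)$. The deviations of the samples from their means are independent of $(Y_1,\dots,Y_m)$, and their law does not involve $\theta^*$. We absorb them into $\omega$, and call $Y_i$ the data of agent $i$.

## IV. Basic Properties of the Schemes

### A. Substitution of beliefs

We begin with the elementary upper bound against which the lower bounds will be measured.

**Lemma 1.** *Let Assumption 1 hold. Let $\hat x$ minimize a differentiable function $\hat F$ over $X$, where $\|\nabla\hat F-\nabla_xF(\cdot,\theta^*)\|\le\varepsilon$ on $X$. Then $F(\hat x,\theta^*)-F(x^*,\theta^*)\le D\varepsilon$. If $F(\cdot,\theta^*)$ is $\mu$-strongly convex, then also $\|\hat x-x^*\|\le\varepsilon/\mu$.*

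*Proof.* Optimality gives $\nabla\hat F(\hat x)^T(\hat x-x^*)\le0$. Hence

$$
\nabla_xF(\hat x,\theta^*)^T(\hat x-x^*)\le\varepsilon\|\hat x-x^*\| .
$$

By convexity, the left side is at least the objective gap. Under strong convexity, the optimality of $x^*$ shows that it is also at least $\mu\|\hat x-x^*\|^2$. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold. Run (6) with $\gamma_t=2/(\kappa(t+t_0))$, where $t_0=2R_\theta^2/\kappa^2$, and use the models $\hat f_i=f_i(\cdot,\theta_i^k)$. Put $e_t=\frac1m\sum_i\mathbb E\|\theta_i^t-\theta^*\|^2$ and $\bar\sigma=2\sigma+t_0\sqrt{e_0}/k$. Then*

$$
\mathbb E[F(\hat x,\theta^*)-F(x^*,\theta^*)]\le LD\bar\sigma .
$$

*Under $\mu$-strong convexity, $\mathbb E\|\hat x-x^*\|^2\le(L\bar\sigma/\mu)^2$.*

*Proof.* Lemma 3 of [1] gives $e_{t+1}\le(1-2\gamma_t\kappa+\gamma_t^2R_\theta^2)e_t+\gamma_t^2\nu^2$. Since $\gamma_t\le\kappa/R_\theta^2$, the factor multiplying $e_t$ is at most $1-2/r$, where $r=t+t_0\ge2$. Therefore

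$$
r(r-1)e_{t+1}\le(r-1)(r-2)e_t+4\nu^2/\kappa^2 .
$$

Summation yields $k^2e_k\le t_0^2e_0+4k\nu^2/\kappa^2$, so $e_k\le\bar\sigma^2$. Now apply Lemma 1 with $\varepsilon=\frac Lm\sum_i\|\theta_i^k-\theta^*\|$. ∎

For comparison, suppose Assumption 3 holds and all agents use the shared belief $\bar Y=\frac1m\sum_iY_i$. Lemma 1 then gives a root-mean-square error of at most $L\sigma/(\mu\sqrt m)$.

### B. Sign tests and couplings

For a scalar decision, let $\psi_i(z)$ be the right derivative of $\hat f_i$ at an interior point $z$ of $X$. It is finite and nondecreasing in $z$. The smallest minimizer in (4) satisfies

$$
\hat x\le z\quad\Longleftrightarrow\quad\sum_{i=1}^m\psi_i(z)\ge0 .
\tag{7}
$$

We also use the standard total variation bound

$$
\mathrm{TV}\big(N(0,R^2I),\,N(\Delta,R^2I)\big)\le\frac{\|\Delta\|}{2R}.
\tag{8}
$$

The next lemma lets several runs of a scheme use the same data for a given agent.

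**Lemma 3.** *Let $u_1,\dots,u_M$ and $v_1,\dots,v_N$ be positive probability densities on $\mathbb R$, with sums $u$ and $v$. There exist random variables $U^j\sim u_j$ and $V^l\sim v_l$, and a random partial matching between the indices $j$ and $l$, with the following properties.*

*(a) If $j$ is matched to $l$, then $U^j=V^l$.*

*(b) This match has probability $\pi_{jl}=\int u_jv_l/\max(u,v)$.*

*(c) The expected number of unmatched indices $j$ is $\int(u-v)_+$.*

*Proof.* Put $r_{jl}=u_jv_l/\max(u,v)$. Then $\sum_lr_{jl}\le u_j$ and $\sum_jr_{jl}\le v_l$. Thus $(\pi_{jl})$ is a nonnegative matrix with row and column sums at most one. Every such matrix is a convex combination of incidence matrices of matchings [20, Ch. 18]. Draw a matching according to this combination.

For each matched pair, draw $U^j=V^l$ with density $r_{jl}/\pi_{jl}$. Draw an unmatched $U^j$ with density proportional to $u_j-\sum_lr_{jl}$. The mass of this function is exactly the probability that $j$ is unmatched, so $U^j\sim u_j$. Treat each unmatched $V^l$ in the same way. Finally, $\sum_{j,l}\pi_{jl}=\int\min(u,v)=M-\int(u-v)_+$. ∎

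### C. A three-point obstruction

Let $\varphi_\theta$ be the density of $N(\theta,\sigma^2)$. For every $s>0$,

$$
\sqrt{\varphi_{\theta_0-s\sigma}\,\varphi_{\theta_0+s\sigma}}=e^{-s^2/2}\varphi_{\theta_0}.
\tag{9}
$$

Hence the mean of a nonnegative statistic at $\theta_0$ is at most $e^{s^2/2}$ times the geometric mean of its means at $\theta_0\pm s\sigma$. The curvature of a convex model is a nonnegative statistic, which suggests difficulty whenever the true curvature violates this inequality. The following key lemma establishes this, even for models that have no means and do not resemble the objectives. We write $c'=\partial_xc$.

**Lemma 4.** *Fix positive numbers $s,K_-,K_0,K_+$ with*

$$
K_0>e^{s^2/2}\sqrt{K_-K_+}.
\tag{10}
$$

*There are positive constants $\eta,C,m_0$, depending only on these four numbers, with the following property.*

*Let the objectives (2) satisfy Assumptions 1 and 3. Suppose that, on an interval $I=[x_0-\ell,x_0+\ell]\subseteq X$ with $\ell>0$,*

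- *the difference quotients of $c'(\cdot,\theta_0)$ are at least $\mu K_0$;*
- *the difference quotients of $c'(\cdot,\theta_0\pm s\sigma)$ are at most $\mu K_\pm$.*

*Then, for every $m\ge m_0$ and every local-model scheme, there are $\theta^*\in\{\theta_0,\theta_0\pm s\sigma\}$ and deterministic prices $b$ such that*

$$
\zeta(b)\le C(\mu\ell+L\sigma)\sqrt m
\qquad\text{and}\qquad
\mathbb P(|\hat x-x^*|\ge\eta\ell)\ge\eta .
$$

*Proof.* Throughout, constants depend only on $s,K_-,K_0,K_+$.

**Step 1: Coupled data.** Choose positive integers $N_-,N_0,N_+$ with

$$
N_0<2e^{-s^2/2}\sqrt{N_-N_+},\qquad
q:=\frac{N_-K_-+N_+K_+}{N_0K_0}<1 .
\tag{11}
$$

A real solution exists by (10): take $N_\pm=1/K_\pm$ and $N_0$ slightly larger than $2/K_0$. The conditions are strict and invariant under scaling, so an integer solution exists as well.

Let $N=N_-+N_+$. Let $\theta_1,\dots,\theta_N$ consist of $N_-$ copies of $\theta_0-s\sigma$ and $N_+$ copies of $\theta_0+s\sigma$. By (9), (11) and the arithmetic–geometric mean inequality,

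$$
N_0\varphi_{\theta_0}<\sum_{l=1}^N\varphi_{\theta_l}\quad\text{everywhere.}
\tag{12}
$$

Apply Lemma 3 independently for each agent $i$, with $u_j=\varphi_{\theta_0}$ for $1\le j\le N_0$ and $v_l=\varphi_{\theta_l}$. This produces data $U_i^j$ and $V_i^l$. By (12), every index $j$ is matched almost surely, and every index $l$ is unmatched with positive probability.

For $j\ge1$, let $J_{jl}$ be the set of agents for which $j$ is matched to $l$. Let $J_{0l}$ be the set for which $l$ is unmatched. Then:

- for each $j\ge1$, the sets $J_{j1},\dots,J_{jN}$ partition the agents;
- for each $l$, the sets $J_{0l},\dots,J_{N_0l}$ partition the agents.

Each $|J_{jl}|$ is binomial with success probability at least some constant $\pi_0>0$. This constant does not depend on $\theta_0$ or $\sigma$, by translation and scaling.

Let $\mathcal A$ be the event that all these sets are nonempty. Choose $m_0$ so that $(N_0+1)N(1-\pi_0)^{m_0}\le1/2$. Then $\mathbb P(\mathcal A)\ge1/2$. Define vectors in $\mathbb R^m$ by

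$$
w^{jl}=\frac{m}{|J_{jl}|}\mathbf 1_{J_{jl}}\ \text{ on }\mathcal A,
\qquad w^{jl}=\mathbf 1\ \text{ otherwise.}
$$

The coordinates of each vector average exactly one. A binomial variable $Z$ with parameters $m$ and $\pi$ satisfies $\mathbb E[1/(Z+1)]\le1/(m\pi)$. Since $1/Z\le2/(Z+1)$ for $Z\ge1$, we obtain

$$
\mathbb E\|w^{jl}-\mathbf 1\|^2\le2m/\pi_0 .
\tag{13}
$$

**Step 2: Coupled prices.** Put $a_0=c'(x_0,\theta_0)$, and define $a_l$ and $t_l$ by

$$
a_l\pm t_l=c'(x_0\pm\ell,\theta_l),\qquad l=1,\dots,N .
$$

The hypotheses give $0\le t_l\le\mu K_\pm\ell$, with the sign corresponding to $\theta_l$. They also give

$$
\frac1{N_0}\sum_lt_l\le q\mu K_0\ell,
\qquad |a_l-a_0|\le t_l+Ls\sigma .
\tag{14}
$$

Let $G$ be a centered Gaussian vector on the subspace $\{z\in\mathbb R^m:\sum_iz_i=0\}$, with covariance $R^2I$ there. It is independent of everything else, and $R$ is chosen in Step 4.

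We run the scheme $2(N_0+N)$ times, always with the same seed. For each sign $r=\pm1$, the *central run* $(j,r)$ has parameter $\theta_0$, data $(U_i^j)_i$ and prices

$$
b^{j,r}=G+a_0\mathbf 1+\frac r{N_0}\sum_{l=1}^Nt_lw^{jl}.
$$

The *side run* $(l,r)$ has parameter $\theta_l$, data $(V_i^l)_i$ and prices

$$
\tilde b^{l,r}=G+a_0\mathbf 1+(a_l-a_0)w^{0l}+\frac{rt_l}{N_0}\sum_{j=1}^{N_0}w^{jl}.
$$

In every run the average price is deterministic, and hence so is the true solution. In a side run the average price is $a_l+rt_l$, so $x^*=x_0+r\ell$. In a central run it is $a_0+r\sum_lt_l/N_0$, so (14) and the lower bound on the difference quotients give $|x^*-x_0|\le q\ell$.

**Step 3: Some run is inaccurate.** Put $\rho=(1+q)\ell/2$ and $\varepsilon=(1-q)\ell/2$. Suppose that $\mathcal A$ occurs and that every run has error less than $\varepsilon$.

Write $\psi_i(z;y,b)$ for the right derivative at $z$ of the model that agent $i$ builds from data $y$ and price $b$. Define

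$$
\begin{aligned}
d_i^j&=\psi_i(x_0+\rho;U_i^j,b_i^{j,+})-\psi_i(x_0-\rho;U_i^j,b_i^{j,-}),\\
\tilde d_i^l&=\psi_i(x_0+\rho;V_i^l,\tilde b_i^{l,+})-\psi_i(x_0-\rho;V_i^l,\tilde b_i^{l,-}).
\end{aligned}
$$

Each central output lies in $(x_0-\rho,x_0+\rho)$. A side output lies above this interval's right endpoint when $r=1$, and below its left endpoint when $r=-1$. Therefore (7) gives

$$
\sum_id_i^j>0\ \text{ for every }j,
\qquad
\sum_i\tilde d_i^l<0\ \text{ for every }l.
\tag{15}
$$

If $i\in J_{jl}$ with $j\ge1$, agent $i$ has the same data and the same price in the central run $(j,r)$ and the side run $(l,r)$. Hence $\tilde d_i^l=d_i^j$.

If $i\in J_{0l}$, its price in the side run $(l,r)$ does not depend on $r$. Both terms of $\tilde d_i^l$ then come from one convex function, so $\tilde d_i^l\ge0$.

The two partition properties now yield

$$
\sum_l\sum_i\tilde d_i^l\ \ge\ \sum_j\sum_id_i^j,
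$$

which contradicts (15). Thus some run has error at least $\varepsilon$ whenever $\mathcal A$ occurs. By the union bound, one fixed run does so with probability at least

$$
\beta=\frac1{4(N_0+N)} .
$$

**Step 4: Making the prices independent of the data.** In any run, the prices have the form $G+\bar b\mathbf 1+\Delta$. Here $\bar b$ is deterministic, and $\Delta$ is a linear combination of the zero-sum vectors $w^{jl}-\mathbf 1$. By (13) and (14),

$$
\mathbb E\|\Delta\|\le C_1(\mu\ell+L\sigma)\sqrt m
$$

with one constant $C_1$ for all runs. Set $R=2C_1(\mu\ell+L\sigma)\sqrt m/\beta$, and consider the run selected in Step 3.

Condition on everything except $G$ and apply (8) on the zero-sum subspace. Deleting $\Delta$ changes the joint law of the data, prices and seed by at most $\beta/4$ in total variation. It does not change $x^*$. Markov's inequality also gives $\mathbb P(\|G\|^2/m>4R^2/\beta)\le\beta/4$.

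Thus, for the prices $b=G+\bar b\mathbf 1$, the event

$$
\big\{\,|\hat x-x^*|\ge\varepsilon\ \text{ and }\ \zeta(b)\le2R/\sqrt\beta\,\big\}
$$

has probability at least $\beta/2$. These prices are independent of the data and the seed, and the data have the correct product law. By Fubini's theorem, some fixed value of $G$ satisfies the bound on $\zeta$ and has error probability at least $\beta/2$. Take $\eta=\min\{(1-q)/2,\beta/2\}$. ∎

## V. Limits on the Network Speedup

We first show that any moving jump in curvature, however small, removes the speedup.

**Proposition 1 (No speedup at a jump in curvature).** *Let the objectives (2) satisfy Assumptions 1 and 3. Let $\Gamma$ be continuously differentiable near $\theta_0$, with $\Gamma(\theta_0)\in\operatorname{int}X$ and $\Gamma'(\theta_0)\ne0$. Suppose that $\partial_x^2c$ exists near $(\Gamma(\theta_0),\theta_0)$ off the curve $x=\Gamma(\theta)$, and has different finite limits at that point from the two sides of the curve.*

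*Then there are positive constants $\eta,C,m_0,k_0$, independent of $m$, $k$ and the scheme, such that the following holds. For all $m\ge m_0$, all $k\ge k_0$ and every local-model scheme, there are $\theta^*$ and $b$ with*

$$
|\theta^*-\theta_0|\le\frac C{\sqrt k},\qquad
\zeta(b)\le C\sqrt{\frac mk},\qquad
\mathbb P\Big(|\hat x-x^*|\ge\frac\eta{\sqrt k}\Big)\ge\eta .
$$

*Proof.* Denote the two limits by $\mu A_1<\mu A_2$. Strong convexity gives $A_1\ge1$. Choose $\delta\in(0,1)$ and $s>0$ so small that

$$
A_2-\delta>e^{s^2/2}\sqrt{(A_1+\delta)(A_2+\delta)}.
$$

For large $k$, the points $\Gamma(\theta_0\pm s\sigma)$ lie on opposite sides of $\Gamma(\theta_0)$. Choose $r=\pm1$ so that $(\Gamma(\theta_0+rs\sigma),\theta_0)$ lies on the side of the curve with limit $\mu A_2$. Let $I$ be the middle third of the interval between $\Gamma(\theta_0)$ and $\Gamma(\theta_0+rs\sigma)$.

The segments $I\times\{\theta_0\}$ and $I\times\{\theta_0-rs\sigma\}$ lie on the side with limit $\mu A_2$. The segment $I\times\{\theta_0+rs\sigma\}$ lies on the other side. For large $k$, Lemma 4 therefore applies with

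$$
K_0=A_2-\delta,\qquad K_{-r}=A_2+\delta,\qquad K_r=A_1+\delta .
$$

Since $\ell/\sigma\to s|\Gamma'(\theta_0)|/6>0$, the conclusion follows. ∎

For the capacity problem, the bound holds for every $k$ allowed by Assumption 3 and has the same dependence on the constants as Lemma 2.

**Proposition 2 (Optimality of substitution).** *There are absolute constants $\eta,C,m_0>0$ with the following property. Let Assumption 3 hold, and take (2)–(3) with $\tau=2$ and $\lambda=L/(2\mu)$. For every $m\ge m_0$ and every local-model scheme, there are $\theta^*\in\{-\sigma,0,\sigma\}$ and prices with $\zeta(b)\le CL\sigma\sqrt m$ such that, with probability at least $\eta$,*

$$
|\hat x-x^*|\ge\eta\,\frac{L\sigma}\mu,
\qquad
F(\hat x,\theta^*)-F(x^*,\theta^*)\ge\frac{\eta^2L^2\sigma^2}{2\mu}.
$$

*For $\mu=L\sigma/D$, the second bound equals $\eta^2LD\sigma/2$.*

*Proof.* The derivative $c'(x,\theta)=\mu x+2\mu(x-\lambda\theta)_+$ is $L$-Lipschitz in $\theta$. On $I=[0,\lambda\sigma]\subseteq X$, its slope is $3\mu$ for $\theta\in\{-\sigma,0\}$ and $\mu$ for $\theta=\sigma$.

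Apply Lemma 4 with $\theta_0=0$, $s=1$, $(K_-,K_0,K_+)=(3,3,1)$ and $\ell=L\sigma/(4\mu)$. Condition (10) holds because $3>e$. The bound on the objective gap follows from strong convexity. ∎

Lemma 2 and Proposition 2 determine the worst-case order of the error over local-model schemes, up to the $O(1/k)$ initialization term. It is $L\sigma/\mu$ in distance for strongly convex problems, and $LD\sigma$ in objective value for convex problems. Neither depends on $m$.

We next return to the simultaneous scheme, and allow any private rule in place of (6).

**Proposition 3 (Arbitrary private learning in the recursion).** *Under Assumptions 1 and 3, there is an objective, common to all agents, with the following property. Run (5) with deterministic stepsizes $0\le\alpha_t\le1/\mu$ and data-independent initial points in $X$. Let each $\theta_j^t$ be any measurable function of the objective, the $k$ samples of agent $j$ and the seed. Then, for every $m$ and every agent $i$,*

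$$
\max_{\theta^*=\pm\sigma/2}\mathbb E|x_i^k-x^*|\ge\frac{L\sigma}{4\mu}.
$$

*Proof.* Put $\Lambda=L/\mu$. Take $f_j(x,\theta)=\frac\mu2(x-\xi(\theta))^2$, where $\xi(\theta)=\Lambda\,\Pi_{[-\sigma/2,\sigma/2]}(\theta)\in X$. The projection in (5) is inactive, because

$$
x_i^{t+1}=(1-\alpha_t\mu)v_i^t+\alpha_t\mu\,\xi(\theta_i^t)
$$

is a convex combination of points of $X$. Hence $x_i^k$ is a convex combination, with deterministic coefficients, of the initial points and the values $\xi(\theta_j^t)$.

By (8), the two laws of one agent's data and the seed differ by at most $1/2$ in total variation. The range of $\xi$ has length $\Lambda\sigma$. So the two means of each $\xi(\theta_j^t)$, and thus of $x_i^k$, differ by at most $\Lambda\sigma/2$. The two solutions differ by $\Lambda\sigma$, so one of the two biases is at least $\Lambda\sigma/4$. ∎

Lemma 4 relies on the prices being private. We now determine what can be gained when every agent knows all the objectives.

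**Proposition 4 (Public objectives).** *Let Assumptions 1 and 3 hold, let $m\ge2$, and allow each model to depend on all the objectives.*

*(a) For every integer $d\ge1$, there is an objective, common to all agents, on which every local-model scheme satisfies, for some $\theta^*$,*

$$
\mathbb P\Big(|\hat x-x^*|\ge\frac{L\sigma}{2\mu}\cdot\frac{m^{-1/d}}{\sqrt d}\Big)\ge2^{-d-1}.
$$

*In particular, for $m\ge8$, the worst-case error is at least $L\sigma/(32\mu\sqrt{\log_2m})$ with probability at least $2/m$.*

*(b) For any objectives, there is a local-model scheme that satisfies, for every $\theta^*$,*

$$
\mathbb P\Big(|\hat x-x^*|\le\frac{CL\sigma}{\mu\sqrt{\ln m}}\Big)\ge1-\frac1m,
$$

*where $C$ is an absolute constant.*

*Proof.* Put $\Lambda=L/\mu$.

(a) Let $s=m^{-1/d}/\sqrt d$ and $a=\Lambda s\sigma/2\le D/2$. Define $\xi(js\sigma)=(-1)^ja$ for $j=0,\dots,d$. Interpolate linearly between these points, and extend $\xi$ by constants outside them. Then $\xi$ is $\Lambda$-Lipschitz. Take $f_i(x,\theta)=\frac\mu2(x-\xi(\theta))^2$, so that $x^*=\xi(\theta^*)$.

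List each density $\varphi_{js\sigma}$ exactly $\binom dj$ times. Put those with even $j$ in one list and those with odd $j$ in another. Both lists have $2^{d-1}$ entries. Call their sums $u$ and $v$.

The function $u-v$ is a $d$th finite difference of a Gaussian density. Writing it as an integral of the $d$th derivative over $[0,s\sigma]^d$ gives

$$
\|u-v\|_1\le s^d\,\mathbb E|\mathrm{He}_d(Z)|\le s^d\sqrt{d!}\le\frac1m .
$$

Here $Z$ is standard normal, and $\mathrm{He}_d$ is the Hermite polynomial with $\mathbb E[\mathrm{He}_d(Z)^2]=d!$.

Apply Lemma 3 independently for each agent. Since $\int(u-v)_+\le1/(2m)$, all $m$ matchings are perfect with probability at least $1/2$. Run the scheme on the $2^d$ resulting data sets with one seed. On this event, each agent's data in the even runs are a permutation of its data in the odd runs. The total of $\sum_i\psi_i(0)$ over the even runs therefore equals its total over the odd runs.

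If all errors were less than $a$, then (7) would make the first total negative and the second nonnegative. So some run has error at least $a$ on this event, and the union bound gives the first claim.

For the second claim, take $d=\lfloor\log_2m\rfloor-2$ and use $2^{d+2}\le m<2^{d+3}\le16^d$.

(b) Let $\xi(\theta)$ be the minimizer of $F(\cdot,\theta)$ over $X$. It is bounded, and it is $\Lambda$-Lipschitz by Lemma 1. Rescale the parameter so that $Y_i\sim N(\theta^*,1)$. The Lipschitz constant of $\xi$ becomes $\Lambda\sigma$.

Let $W$ be the probability density proportional to $(\sin(t/4)/t)^4$. Its first absolute moment $c_1$ is finite. Its Fourier transform $\widehat W$ vanishes outside $[-1,1]$ and satisfies $|\widehat W|\le1$ and $|\widehat W'|\le c_1$.

Put $B=\frac12\sqrt{\ln m}$, and define a real function $H$ by $\widehat H(z)=\widehat W(z/B)e^{z^2/2}$. The Cauchy–Schwarz inequality and Plancherel's theorem give

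$$
\|H\|_1^2\le\pi\int(1+t^2)H(t)^2\,dt
\le B\big[1+(B+c_1/B)^2\big]e^{B^2}\le C_2m^{1/3},
$$

with $C_2$ absolute.

Set $T=\xi*H$ and $\hat f_i(x)=(x-T(Y_i))^2$. Then $\hat x$ is the projection of $\bar T=\frac1m\sum_iT(Y_i)$ onto $X$, so it suffices to bound $|\bar T-\xi(\theta^*)|$. The convolution of $H$ with the standard normal density is $t\mapsto BW(Bt)$. Hence

$$
|\mathbb E\bar T-\xi(\theta^*)|\le c_1\Lambda\sigma/B .
$$

As a function of $(Y_1,\dots,Y_m)$, the average $\bar T$ is Lipschitz with constant

$$
A=\Lambda\sigma\|H\|_1/\sqrt m\le\sqrt{C_2}\,\Lambda\sigma m^{-1/3}.
$$

Gaussian concentration [21, Thm. 5.6] gives $\mathbb P(|\bar T-\mathbb E\bar T|>t)\le2e^{-t^2/(2A^2)}$. Take $t=A\sqrt{2\ln(2m)}$, which is $O(\Lambda\sigma/\sqrt{\ln m})$. ∎

Fixing a large $d$ in part (a) also shows that no gain of the form $m^\epsilon$, with $\epsilon>0$, is possible in worst-case mean-squared error. This holds even when all the objectives are identical.

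**Special cases.** Two cases in which the full speedup is available show the role of the hypotheses in Proposition 1.

(i) **Smooth dependence on the parameter.** Suppose that $\partial_\theta c'$ is continuous on $X\times\mathbb R$, and use $\hat f_i=f_i(\cdot,Y_i)$. For fixed $\theta^*$, a first-order expansion and dominated convergence give

$$
\mathbb E\sup_{x\in X}\Big|\frac1m\sum_ic'(x,Y_i)-c'(x,\theta^*)\Big|\le\frac{L\sigma}{\sqrt m}+o(\sigma)\qquad(k\to\infty).
$$

By Lemma 1, substitution then has an asymptotically linear speedup, uniformly in the prices.

(ii) **A public average price.** In the capacity problem (3), knowing $\bar b$ determines the solution map $\xi$, which is nondecreasing and $(L/\mu)$-Lipschitz. With the models $\hat f_i(x)=|x-\xi(Y_i)|$, the output is the image under $\xi$ of a sample median of the $Y_i$. Its error is $O(L\sigma/(\mu\sqrt m))$. On this problem, publishing either $\bar Y$ or $\bar b$ restores the full speedup. With both withheld, no local-model scheme gains more than a constant factor in the worst case.

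## VI. Concluding Remarks

Agreement on a decision does not replace agreement on a belief. If agents learn privately and commit to convex models, the worst-case error has the order available to a single agent, and substitution already attains it. Making the objectives public yields only a logarithmic worst-case gain at confidence $1-1/m$. The bounds for (4) do not cover protocols that revise their models in response to messages, since such protocols can use the decision channel to average beliefs.

Three questions remain open. Our hard instances are scalar, and we do not know the optimal rate for a prescribed decision dimension $n\ge2$ when $X$ has nonempty interior. We have not determined the smallest spread of prices that eliminates the speedup. Finally, Proposition 4 is sharp at confidence $1-1/m$, but we have not proved a matching lower bound at constant confidence.
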